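# A Weight-Decay Threshold for Flat Spurious Minima in the Erf Tree-Committee Machine at Large Sample Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much weight decay a teacher-student tree committee machine needs in order to have a single minimum, and how the other minima compare with it on the same dataset. We treat erf activations, Gaussian inputs and the square loss, for regression and classification, at fixed width $K\ge2$. The dimension $N$ tends to infinity first, and the number $\alpha$ of samples per weight is then taken large. Write the weight decay as $\lambda=\kappa(\log\alpha/\alpha)^3$. We prove that the loss has exactly one critical point for large $\kappa$, and at least $e^{cN\log\alpha}$ local minima for small $\kappa\ge0$. Up to vanishing errors, the global minimizer is the sharpest critical point. When $K\to\infty$ is taken last, the bounds on the critical $\kappa$ meet at an explicit constant, about $12.7$ in regression and $26.5$ in classification. In the same limit, the Hessian trace and test loss of the spurious minima fill an explicit triangle, which weight decay cuts from below. The last spurious minima to survive have almost zero mean curvature and almost the worst possible test loss.

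## 1. Introduction

Once a network has enough data to recover its teacher, can its training loss still have other minima, and would curvature tell them apart? Flatness has long been proposed as a criterion for choosing among minima [1]. Annesi, Straziota and Malatesta [2] examined it in the tree committee machine, by following the global minimizer and its Hessian spectrum as the dataset grows. At large sample ratio $\alpha$ their replica analysis finds a replica symmetric phase dominated by a well-recovered minimum. They leave open the comparison of different minima on one dataset. In this phase, that comparison first requires knowing whether other minima exist.

The available theory points towards uniqueness. Mei, Bai and Montanari [3] prove it for sigmoidal least squares on a ball of fixed radius, with order $d\log d$ samples in dimension $d$. Montanari and Saeed [4], building on [5], show that minima of bounded norm share the same asymptotic properties once $\alpha$ is large enough, for a class of single-index losses. These Kac-Rice methods, like [6], control expected counts, so they do not establish that spurious minima exist. Existence is known in other settings, including constructed datasets [7], ReLU population losses [8], and nonsmooth losses in fixed dimension [9].

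Flatness is known to be misleading under reparametrization [10] and at large weight norm [11], and flat interpolators need not generalize [12, 13]. The model of [2] has no rescaling symmetry. We are not aware of a result that determines which combinations of curvature and test loss its local minima attain.

**Contributions.** We work with erf activations, Gaussian inputs and the square loss, at fixed width $K\ge2$ and large $\alpha$.

First, we show that bounded-norm uniqueness misses a large part of the landscape. With too little weight decay there are $e^{cN\log\alpha}$ or more local minima, with units of norm of order $\alpha/\log\alpha$. This holds even in noiseless regression, although the population loss has one critical point. The weight decay that removes them has order $(\log\alpha/\alpha)^3$, and we find the sharp constant when $K\to\infty$ is taken last.

Second, we determine the Hessian at every critical point, up to a small error in operator norm. In the wide limit this gives the full diagram of mean curvature against test loss at fixed data.

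The proofs do not use replicas. They look for directions along which the data are atypical, as in projection pursuit [14, 15], and treat well-separated directions as levels of a random energy model [16]. The combination of a second moment bound with concentration follows Frieze [17]. All proofs are in the Supplemental Information.

## 2. The Model

Let $K\ge2$, $n=N/K$, $P=\alpha N$, $a=K^{-1/2}$ and $\varphi=\operatorname{erf}$. An input $x=(x_1,\dots,x_K)$ has independent standard Gaussian blocks in $\mathbb R^n$. The teacher has fixed unit vectors $w_l^\star\in\mathbb R^n$, and $v_l=w_l^\star\cdot x_l$. The label and the student output are
$$
y=f_\star\Big(a\sum_l\varphi(v_l)\Big),\qquad \hat y(w)=a\sum_l\varphi(w_l\cdot x_l).
$$
Here $f_\star$ is the identity for regression and the sign for classification. Given $P$ independent samples, the student minimizes
$$
L(w)=\hat R(w)+\frac{\lambda}{2K}|w|^2,\qquad \hat R(w)=\frac1{2P}\sum_{\mu=1}^P\big(y^\mu-\hat y^\mu(w)\big)^2 .
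$$
The test loss is $R=\mathbb E\hat R$. The Hessian is $\mathcal H=K\nabla^2\hat R$, with spectral mean $\bar z=N^{-1}\operatorname{Tr}\mathcal H$.

This is the model of [2] with weights divided by $\sqrt n$, teacher norms exactly one, and second-layer weights $\pm1$. The signs have been absorbed into the inputs, which is possible because $\varphi$ is odd. The quantities $\lambda$ and $\mathcal H$ are those of [2], and the loss used there is $NL$.

Throughout,
$$
\lambda=\kappa\Big(\frac{\log\alpha}{\alpha}\Big)^3,\qquad \kappa\ge0\ \text{fixed}.
$$
The phrase *for large $\alpha$, with high probability* means the following. There is an $\alpha_0$, depending on the task and on the fixed parameters of the statement, such that for each $\alpha\ge\alpha_0$ the probability tends to one as $N\to\infty$.

## 3. The ERM Estimator and the Other Minima

### 3.1 Recovered and saturated units

The test loss has a unique critical point $w^0=r_0w^\star$, which is its global minimizer (Lemma 3). The number $r_0>0$ depends only on $K$ and the task, and equals $1$ in regression.

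**Theorem 1.** *Fix $K\ge2$, $\kappa\ge0$ and $\delta>0$. There is $s_0>0$, depending only on $K$ and the task, such that for large $\alpha$, with high probability:*

*(a) At every critical point of $L$, each unit is either* recovered, *meaning $|w_l-w_l^0|\le\delta$, or* saturated, *meaning $|w_l|\ge s_0\alpha/\log\alpha$.*

*(b) Exactly one critical point has no saturated unit. It is the unique global minimizer $\hat w$.*

### 3.2 A threshold for weight decay

A heuristic count explains the scale of $\lambda$. A unit of norm $\rho\gg1$ responds only to the roughly $P/\rho$ patterns in a thin slab around its decision boundary. About $\rho^n$ directions give distinct slabs. Choosing among them can bias the slab statistics once $n\log\rho\gtrsim P/\rho$, that is, once $\rho\gtrsim\alpha/\log\alpha$. A biased slab pulls the norm outwards with strength $1/\rho$, and this must balance $\lambda\rho^2$. Hence $\lambda\sim\rho^{-3}$.

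For the exact statement, describe each unit by its norm $\rho_k$ and its angle $\psi_k$ to the teacher. These order parameters form a point $\omega$ of the compact space
$$
\Omega=\big([r_0/2,\infty]\times[0,\pi]\big)^K .
$$
With independent standard Gaussians $g_k,g_k'$, set $v_k=g_k\cos\psi_k+g_k'\sin\psi_k$, and let student unit $k$ output $\varphi(\rho_kg_k)$. We read $\varphi(\infty\cdot g)$ as $\operatorname{sign}g$. This defines $R(\omega)$. It also defines the residual that unit $l$ sees on its decision boundary:
$$
\xi_l(\omega)=y-a\sum_{k\ne l}\varphi(\rho_kg_k),\qquad\text{evaluated at } g_l=0 .
$$
This variable is bounded and symmetric. For any such variable $\xi$, put
$$
G(u,\xi)=a\big(\xi-a\varphi(u)\big)\,u\,\varphi'(u),\qquad
\Lambda(t)=\frac{K}{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\big[e^{tG(u,\xi)}-1\big]\,du,
$$
$$
\kappa_*(\xi)=\sup_{s>0}\ \inf_{t>0}\ \frac{s+\Lambda(t)}{t\,s^3}. \tag{1}
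$$

A *type* is a nonzero vector $\tau\in\{-1,0,1\}^K$. We call $w$ *$\delta$-close to $\tau$* if

- $|w_l-w_l^0|\le\delta$ whenever $\tau_l=0$;
- $|w_l|\ge1/\delta$ and $\big|w_l/|w_l|-\tau_lw_l^\star\big|\le\delta$ whenever $\tau_l=\pm1$.

Let $\omega^\tau$ be the limiting order parameters as $\delta\to0$, and define
$$
\kappa_\tau=\min_{l:\,\tau_l\ne0}\kappa_*\big(\xi_l(\omega^\tau)\big),\qquad
\kappa_K^-=\kappa_{(-1,\dots,-1)},\qquad
\kappa_K^+=\sup_{\omega\in\Omega}\kappa_*\big(\xi_1(\omega)\big).
$$

**Theorem 2.** *Fix $K\ge2$. Then $0<\kappa_K^-\le\kappa_K^+<\infty$. For fixed $\kappa\ge0$, type $\tau$ and sufficiently small $\delta>0$, the following hold for large $\alpha$, with high probability.*

*(a) If $\kappa<\kappa_\tau$, at least $e^{cN\log\alpha}$ local minimizers of $L$ are $\delta$-close to $\tau$. Each minimizes $L$ over a compact region on whose boundary $L$ is higher by at least $c\log\alpha/\alpha$. The constant $c>0$ does not depend on $\alpha$ or $N$.*

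*(b) If $\kappa>\kappa_\tau$, no critical point is $\delta$-close to $\tau$.*

*(c) If $\kappa>\kappa_K^+$, then $\hat w$ is the only critical point in $\mathbb R^N$.*

The threshold for each type is therefore exact at every width, and the barriers in the loss $NL$ are extensive.

We will see that $\kappa_*(\xi)>0$ unless $\xi=0$ almost surely. In regression, every type with at least two nonzero entries thus occurs when $\lambda=0$. The units support each other, since the error of each saturated unit acts as label noise for the others. By contrast, a single monotone neuron with noiseless labels satisfies $\nabla\hat R(w)\cdot(w-w^\star)>0$ away from the teacher when the inputs span the space. This classical monotonicity property [18] excludes spurious critical points.

## 4. The Hessian at Critical Points

The matrix $K\nabla^2R(w^0)$ is block diagonal. Its $l$-th block $H_l^0$ is positive definite, and on the complement of $w_l^\star$ it equals $z_0I$, where
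$$
z_0=\frac{4}{\pi\sqrt{1+4r_0^2}} .
$$

**Theorem 3.** *Fix $K\ge2$, $\kappa\ge0$ and $\delta>0$. For large $\alpha$, with high probability, every critical point $w$ satisfies*
$$
\Big\|\mathcal H(w)-\bigoplus_{l}\mathbf 1\{l\text{ is recovered}\}\,H_l^0\Big\|_{\rm op}\le\delta .
$$
*In particular, $\mathcal H(w)\preceq\mathcal H(\hat w)+2\delta I$.*

Up to $2\delta$, the global minimizer therefore maximizes all three observables of [2]: the left edge, the spectral mean and the right edge. At a minimum with every unit saturated, all three are within $\delta$ of zero.

## 5. Flatness and Generalization at Fixed Data

Put $R_0=R(w^0)$ and $R_\pm=\lim_{\rho\to\infty}R(\pm\rho w^\star)$. Then $R_0<R_+<R_-=\sup R$. Let $\Delta_K$ be the triangle in the $(\bar z,R)$ plane with vertices
$$
(z_0,R_0),\qquad(0,R_+),\qquad(0,R_-).
$$
Define
$$
c_0=\frac{5^5\pi^2}{6^6},\qquad R_\kappa=\frac12\Big(\frac{\kappa}{c_0}\Big)^{1/3}.
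$$

**Theorem 4.** *Fix $\kappa\ge0$ and $\delta>0$, and let $K\ge K_0(\kappa,\delta)$. For large $\alpha$, with high probability:*

*(a) Every critical point has $(\bar z,R)$ within $\delta$ of $\Delta_K$. Every critical point other than $\hat w$ has $R\ge R_\kappa-\delta$.*

*(b) Every point of $\Delta_K$ with second coordinate at least $R_\kappa+\delta$ is within $\delta$ of the pair $(\bar z,R)$ of a non-global local minimizer.*

*Moreover, $\kappa_K^-$ and $\kappa_K^+$ both converge as $K\to\infty$ to $\kappa_c=c_0\,(2\lim_KR_-)^3$.*

Weight decay thus removes the good spurious minima first. As $\kappa$ increases to $\kappa_c$, the occupied region shrinks to the vertex $(0,R_-)$, where the units are saturated and point against the teacher.

**Regression.** The triangle does not depend on $K$. We have $z_0=4/(\pi\sqrt5)$, $R_0=0$, and
$$
R_\pm=\frac12+\frac1\pi\arcsin\frac23\mp\frac2\pi\arcsin\sqrt{\frac23}.
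$$
Numerically $R_+\approx0.124$, $R_-\approx1.340$ and $\kappa_c\approx12.7$. For $\lambda=0$, the best test loss among local minima of mean curvature $\bar z$ is, in the limits of Theorem 4,
$$
R=R_+\Big(1-\frac{\bar z}{z_0}\Big).
$$
This relation is linear, and flatter minima generalize worse.

**Classification.** As $K\to\infty$,
$$
R_-\to1+\sqrt{\frac2\pi}\,q,\qquad q=\frac{\frac2\pi\arcsin\sqrt{2/3}}{\sqrt{\frac2\pi\arcsin(2/3)}}\approx0.892 .
$$
Hence $\kappa_c\approx26.5$. The minima of type $(-1,\dots,-1)$ misclassify a fraction approaching $1-\pi^{-1}\arccos q\approx0.85$ of new inputs.

## 6. Discussion and limitations

At large $\alpha$, the landscape around the recovered minimum changes from trivial to exponentially rich at $\lambda\asymp(\log\alpha/\alpha)^3$. The global minimizer stays close to $w^0$ on both sides of this threshold, so its limiting order parameters do not reveal the change. Our results do not contradict the correlations reported in [2], which compare global minimizers of different landscapes.

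The limits are taken in the order $N$, then $\alpha$, then $K$, whereas [2] sends $K\to\infty$ at fixed $\alpha$. At finite $K$ the overall threshold is only bracketed by $\kappa_K^\pm$. The estimates converge at best logarithmically in $\alpha$, so the constants should not be read as predictions at moderate $\alpha$. We prove only a lower bound on the number of minima, and we make no claim that an efficient algorithm reaches the spurious ones.

## AI Disclosure

This manuscript was written by an AI system. It uses no simulations.

---

# Supplemental Information

## A. Setting and uniform estimates

Put
$$
M=n\log\alpha,\qquad\eta=1/\log\alpha .
$$
Except in Appendix E, the width $K$ is fixed. Constants $c,C>0$ may depend on the fixed parameters, but not on $\alpha$ or $N$. The symbol $o(1)$ denotes a quantity bounded, for $N\ge N_0(\alpha)$, by a deterministic function of $\alpha$ that tends to zero. In particular, $n=o(M)$ and $n\log\log\alpha=o(M)$.

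**Lemma 1.** *With high probability, for every $d\in\mathbb R^N$, the $n$ largest values of $(d\cdot x^\mu)^2$ sum to at most $CM|d|^2$. Consequently, all but at most $n$ patterns satisfy*
$$
|d\cdot x^\mu|\le C\sqrt{\log\alpha}\,|d| .
$$

We call the remaining patterns *exceptional for $d$*.

*Proof.* An $n\times N$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt N+2\sqrt M$, except with probability $2e^{-2M}$ [19, Section 7.3]. Take a union bound over the at most $(e\alpha K)^n$ sets of $n$ patterns. ∎

**Lemma 2.** *With high probability,*
$$
\sup_{w\in\mathbb R^N}\Big(|\hat R-R|+|\nabla\hat R-\nabla R|+\|\nabla^2\hat R-\nabla^2R\|_{\rm op}\Big)\le\frac{C\log\alpha}{\sqrt\alpha}.
$$

*Proof.* Consider functions $y^j\prod_{i=1}^4h_i(d_i\cdot x)$, where $j\le2$, $d_i\in\mathbb R^N$, and each $h_i$ is continuous with sup norm plus total variation at most one. Write
$$
h(d\cdot x)=h(-\infty)+\int\mathbf 1\{d\cdot x>t\}\,dh(t).
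$$
Each such product is then a signed mixture, of mass at most one, of functions $y^j\mathbf 1_A$, where $A$ is an intersection of at most four half-spaces. These sets have VC dimension $O(N)$, and $y$ is bounded.

For a class of VC dimension $D$, multiplied by a fixed bounded function, the expected uniform deviation of empirical means is $O(\sqrt{D/P})$ [19, Section 8.3, with the contraction principle]. By the bounded differences inequality, the uniform deviation over our products is at most $C/\sqrt\alpha$ with high probability.

The loss of one sample, and its first two derivatives along a unit vector $d$, are sums of $O(1)$ products of this form. The only difference is that up to two factors are linear functions $d_l\cdot x_l$. Clip these factors at $C\sqrt{\log\alpha}$. By Lemma 1, clipping affects at most $Kn$ patterns and changes the empirical mean by at most $CM/P$. It changes the expectation by $O(1/\alpha)$. The clipped factors multiply the deviation bound by at most $C\log\alpha$. ∎

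We work on the events of these two lemmas from now on.

## B. The population loss

Let $m(v)=\sqrt K\,\mathbb E[y\mid v_l=v]$. In both tasks, $m$ is bounded, continuous, odd, nondecreasing and not identically zero. In regression, $m=\varphi$.

The student units are independent and centered, so
$$
R(w)=\tfrac12\mathbb Ey^2+\frac1K\sum_lU_l(w_l),\qquad
U_l(w_l)=\mathbb E\Big[\tfrac12\varphi(w_l\cdot x_l)^2-m(v_l)\varphi(w_l\cdot x_l)\Big]. \tag{2}
$$
Write $w_l=rw_l^\star+w_\perp$ with $w_\perp\perp w_l^\star$, and put $p=|w_\perp|^2$. Gaussian integration gives
$$
U_l=\tfrac12\Phi(r^2+p)-D\Big(\frac r{\sqrt{1+2p}}\Big),
$$
$$
\Phi(Q)=\frac2\pi\arcsin\frac{2Q}{1+2Q},\qquad D(\beta)=\mathbb E[m(g)\varphi(\beta g)] .
$$
The function $D$ is odd, with $D'>0$ and limit $D_\infty=\mathbb E|m(g)|$. Since $U_l$ depends only on $(r,p)$, the estimates below are uniform in $n$.

**Lemma 3.** *The function $U_l$ has a unique critical point $w_l^0=r_0w_l^\star$, which is its global minimizer. Its Hessian $H_l^0$ is positive definite and equals $z_0I$ on the complement of $w_l^\star$. As $|w_l|\to\infty$, we have $\|\nabla^2U_l\|_{\rm op}\to0$, and all limit values of $U_l$ lie in $[\frac12-D_\infty,\frac12+D_\infty]$. Finally,*
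$$
U_l(w_l^0)<\tfrac12-D_\infty,\qquad U_l\le\tfrac12+D_\infty .
$$

*Proof.* We have
$$
\partial_rU_l=r\Phi'-\frac{D'}{\sqrt{1+2p}},\qquad
\partial_pU_l=\frac{\Phi'}2+\frac{rD'}{(1+2p)^{3/2}} .
$$
At a critical point, the first expression forces $r>0$. The second is then positive, so $w_\perp=0$. On the ray $p=0$, $r\ge0$,
$$
(1+2r^2)\,\partial_rU_l=\frac{4r}{\pi\sqrt{1+4r^2}}-\frac2{\sqrt\pi}\,\mathbb E\Big[g\,m\Big(\frac g{\sqrt{1+2r^2}}\Big)\Big].
$$
The first term increases from $0$ to $2/\pi$, with positive derivative. The subtracted term is positive, nonincreasing, and tends to zero. Hence there is one root $r_0$, and the radial curvature there is positive. The transverse curvature is $2\partial_pU_l=(1+2r_0^2)\Phi'(r_0^2)=z_0$.

Beyond $r_0$, the function $U_l$ increases along the ray to $\frac12-D_\infty$. The remaining claims about values follow from $\Phi\uparrow1$ and $|D|\le D_\infty$. They imply that the infimum is attained, necessarily at $w_l^0$.

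Finally, for a unit vector $d$,
$$
|d^{\mathsf T}\nabla^2U_l\,d|\le C\,\mathbb E\big[e^{-(w_l\cdot x_l)^2/2}(d\cdot x_l)^2\big]\le C|w_l|^{-1/2}.\qquad∎
$$

By Lemma 2, every critical point of $L$ satisfies $|\nabla U_l(w_l)+\lambda w_l|=o(1)$. On bounded sets away from $w_l^0$, the quantity $|\nabla U_l|$ is bounded below. Since $\lambda\to0$, there is a deterministic $B=B(\alpha)\to\infty$ such that at every critical point each unit satisfies
$$
|w_l-w_l^0|\le1/B\qquad\text{or}\qquad|w_l|\ge B. \tag{3}
$$

The third derivatives of $U_l$ are bounded. Lemmas 2 and 3 therefore make $L$ strictly convex on a product of balls of fixed radius around the $w_l^0$. Outside this product $L\ge R_0+c$, whereas $L(w^0)\le R_0+o(1)$. So $L$ has a unique global minimizer $\hat w$, and it is the only critical point in the product.

## C. The radial equation

Put $e_l^\mu(w)=y^\mu-a\sum_{k\ne l}\varphi(w_k\cdot x_k^\mu)$, and write $\rho=|w_l|=s\alpha/\log\alpha$. The condition $w_l\cdot\nabla_lL=0$ reads
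$$
\sum_\mu G\big(w_l\cdot x_l^\mu,\,e_l^\mu(w)\big)=\frac{P\lambda}{K}\rho^2=\kappa s^2M. \tag{4}
$$

### C.1 Properties of $\Lambda$

For $\xi$ in a bounded range, $G$ and its first derivatives are bounded by $Ce^{-3u^2/4}$. The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=0$. Since $\mathbb E\xi=0$,
$$
\Lambda'(0)=-\frac1{\sqrt{2\pi}}\int u\,\varphi\,\varphi'\,du=-\frac1\pi .
$$
Thus $\Lambda(t)\ge-t/\pi$, and letting $s\to\infty$ in (1) gives $\kappa_*\ge0$.

If $\xi=0$ almost surely, then $G\le0$ and $\kappa_*=0$. Otherwise $G>0$ on a set of positive measure, so $\Lambda(t)/t\to\infty$. The infimum in (1) is then positive for large $s$. In particular $\kappa_K^->0$, because the residual of type $(-1,\dots,-1)$ is positive when all $v_k$ with $k\ne l$ are positive.

Write $\Lambda_{l,\omega}$ for the function associated with $\xi_l(\omega)$. Second derivatives are uniformly bounded on $[0,1]$, so there are $t_0,c_1>0$ with
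$$
\Lambda_{l,\omega}(t_0)\le-c_1\qquad\text{for all }l,\omega. \tag{5}
$$
The infimum in (1) is therefore negative for $s<c_1$. Taking $t=1$ bounds it by $(s+C)/s^3$ for the other values of $s$. Hence $\kappa_K^+<\infty$.

We also need a continuity property. The law of $y-a\sum_{k\ne l}\varphi(\rho_kg_k)$ given $g_l$ is weakly continuous in $(\omega,g_l)$. This follows from almost sure convergence in the representation of Section 3.2. The sign in the label causes no difficulty, because $\sum_{k\ne l}\varphi(v_k)$ has no atom. Since $\Omega$ is compact, the continuity is uniform for bounded $g_l$.

### C.2 A uniform bound on the radial force

**Lemma 4.** *Fix $t>0$. With high probability, for all $l$ and all $w$ with $\min_k|w_k|\ge r_0/2$ and $B\le\rho=|w_l|\le\alpha^2$,*
$$
t\sum_\mu G\big(w_l\cdot x_l^\mu,e_l^\mu(w)\big)\le n\log\rho+\frac Ms\big(\Lambda_{l,\omega(w)}(t)+o(1)\big)+o(M).
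$$

*Proof.* We approximate $w$ by a point $w'$ of a deterministic net. Take $w_l'$ from a maximal $\eta$-separated subset of the shell $B\le|w_l|\le\alpha^2$. For $k\ne l$, write $w_k=\rho_k\theta_k$ and take $\theta_k'$ from an $\eta^2$-net of the unit sphere. Take $\rho_k'$ from a finite set, independent of $n$, such that
$$
\sup_{|z|\ge\eta/2}|\varphi(\rho_kz)-\varphi(\rho_k'z)|\le\eta
$$
and $\omega(w')$ is within $o(1)$ of $\omega(w)$. Such a set exists because $[r_0/2,\infty]$ is compact.

By Lemma 1, all but $Kn$ patterns satisfy
$$
|(w_l-w_l')\cdot x_l|\le C\sqrt\eta,\qquad|(\theta_k-\theta_k')\cdot x_k|\le C\eta^{3/2}\quad(k\ne l).
$$
If also $|\theta_k'\cdot x_k|\ge\eta$, the ratio of the two projections is $1+O(\sqrt\eta)$. As $z\varphi'(z)$ is bounded, the two outputs of unit $k$ then differ by $O(\sqrt\eta)$.

Put $u'=w_l'\cdot x_l$ and $\chi=\sum_{k\ne l}\mathbf 1\{|\theta_k'\cdot x_k|<\eta\}$. On the patterns above,
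$$
G\big(w_l\cdot x_l,e_l(w)\big)\le\bar G:=G\big(u',e_l(w')\big)+Ce^{-u'^2/2}(\sqrt\eta+\chi).
$$
The other patterns contribute an error $O(n)$.

Now fix $w'$ and let $\rho'=|w_l'|$. The variable $u'$ has density $e^{-u^2/(2\rho'^2)}/(\rho'\sqrt{2\pi})$. Conditioning on $u'=u$ sets $g_l=u/\rho'$, which tends to zero. Moreover, $\chi$ is independent of $u'$ and has mean $O(\eta)$. Dominated convergence and the continuity in C.1 give, uniformly over the net,
$$
\log\mathbb E\,e^{t\sum_\mu\bar G^\mu}\le P\,\mathbb E\big[e^{t\bar G}-1\big]=\frac P{K\rho'}\big(\Lambda_{l,\omega(w')}(t)+o(1)\big).
$$
By Markov's inequality, $t\sum_\mu\bar G^\mu$ exceeds this bound by $n\log(7\rho'/\eta)+Kn\log(3/\eta^2)$ with probability at most $(7\rho'/\eta)^{-n}(3/\eta^2)^{-Kn}$.

There are at most $(6\cdot2^j/\eta)^n$ choices of $w_l'$ with norm in $[2^j,2^{j+1}]$, and at most $(3/\eta^2)^n$ choices of each $\theta_k'$. The total failure probability is at most $C(\alpha)(6/7)^n$, which tends to zero. To conclude, use $P/(K\rho)=M/s$, $\rho'/\rho=1+o(1)$, and the uniform continuity of $\Lambda_{l,\omega}(t)$ in $\omega$. ∎

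Combining (3), (4) and Lemma 4, every critical point with $B\le\rho\le\alpha^2$ satisfies
$$
t\kappa s^2\le\frac{\log\rho}{\log\alpha}+\frac{\Lambda_{l,\omega(w)}(t)+o(1)}{s}+o(1). \tag{6}
$$

*Proof of Theorems 1 and 3.* Take $t=t_0$ from (5), and set $s_0=c_1/4$. For $s\le s_0$, the right side of (6) is at most $1-c_1/(2s)+o(1)<0$, which is impossible. With (3), this proves Theorem 1(a). Part (b) was established in Appendix B.

By Lemma 2 and (2), $\mathcal H=\bigoplus_l\nabla^2U_l(w_l)+o(1)$ in operator norm. Theorem 3 follows from (3) and Lemma 3. ∎

**Proposition 5.** *Let $\kappa>0$. Let $\Omega'\subset\Omega$ be compact, with $\kappa_*(\xi_l(\omega))<\kappa$ on $\Omega'$. There is a neighborhood $O$ of $\Omega'$ such that, for large $\alpha$ and with high probability, no critical point with unit $l$ saturated has $\omega(w)\in O$.*

*Proof.* Since $G$ is bounded, (4) gives $\rho^2\le C/\lambda$, so $\rho\le\alpha^2$. Taking $t=1$ in (6) then gives $s\le s_1$ for a constant $s_1$. For $s\in[s_0,s_1]$ we have $\log\rho/\log\alpha=1+o(1)$.

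By (1), each $(\omega,s)\in\Omega'\times[s_0,s_1]$ admits a $t$ with $t\kappa s^2>1+\Lambda_{l,\omega}(t)/s$. This condition is open. By compactness, finitely many values of $t$ suffice, with a uniform margin, on $O\times[s_0,s_1]$ for some neighborhood $O$ of $\Omega'$. This contradicts (6). ∎

For Theorem 2(b), take $\Omega'=\{\omega^\tau\}$ and an $l$ attaining the minimum in $\kappa_\tau$. For Theorem 2(c), take $\Omega'=\Omega$ for each $l$ and apply Theorem 1(b).

## D. Construction of the spurious minima

### D.1 One saturated unit

Fix a block $l$ and write $x^\mu=x_l^\mu$. Let $\xi^\mu$ be independent copies of a bounded symmetric variable $\xi$, independent of this block. For $w\in\mathbb R^n$, define
$$
E(w)=\frac12\sum_\mu\big(\xi^\mu-a\varphi(w\cdot x^\mu)\big)^2+\frac{P\lambda}{2K}|w|^2 .
$$
For a unit vector $\theta$ and $\rho=s\alpha/\log\alpha$, consider the cylinder
$$
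V_\theta=\{b\rho\theta+d:\ 1\le b\le b_1,\ d\perp\theta,\ |d|\le h_0\}.
$$

**Proposition 6.** *Let $0\le\kappa<\kappa_*(\xi)$. There are positive constants $s,b_1,h_0,\gamma,c$ and $b_*\in(1,b_1)$ with the following property, for every sufficiently small $\epsilon>0$ and large $\alpha$.*

*For each unit vector $\theta_0$ there is a deterministic set $\mathcal C$ of at most $e^M$ unit vectors within $\alpha^{-2\epsilon}$ of $\theta_0$. On the event of Lemma 1, outside a set of probability $e^{-cM}$, some $\theta\in\mathcal C$ satisfies*
$$
\min_{\partial V_\theta}E\ge E(b_*\rho\theta)+\gamma M .
$$

*Proof.* **Step 1: the tilt.** Choose $s$ such that $\inf_t(s+\Lambda(t))/t>\kappa s^3$. By C.1 the infimum is attained at some $t_*>0$. There, $t_*\Lambda'(t_*)-\Lambda(t_*)=s$, and the value of the infimum is $\Lambda'(t_*)$. The function $t\Lambda'-\Lambda$ is strictly increasing. Hence, for a fixed $t$ slightly below $t_*$,
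$$
\bar S:=\frac{\Lambda'(t)}s>\kappa s^2,\qquad I:=t\bar S-\frac{\Lambda(t)}s\in(0,1). \tag{7}
$$
Define a measure on pairs $(u,\xi)$ by
$$
\nu(du,d\xi)=\frac K{s\sqrt{2\pi}}\,e^{tG(u,\xi)}\,du\,\mathbb P(d\xi).
$$

**Step 2: the tilted landscape has a well.** For a standard Gaussian $g$, put
$$
F_{b,h}=\tfrac12\big(\xi-a\varphi(bu+hg)\big)^2-\tfrac12\big(\xi-a\varphi(u)\big)^2,
$$
$$
\mathcal E(b,h)=\int\mathbb E_gF_{b,h}\,d\nu+\tfrac12\kappa s^2(b^2-1).
$$
For $b\ge1$ and $|h|\le1$, the function $F_{b,h}$ is bounded and $\mathbb E_g|F_{b,h}|\le Ce^{-cu^2}$. The function $\mathcal E$ is smooth and even in $h$. Using $\varphi''(u)=-2u\varphi'(u)$, we obtain
$$
b\,\partial_b\mathcal E(b,0)=\kappa s^2b^2-\int G(bu,\xi)\,d\nu,
$$
$$
\partial_h^2\mathcal E(b,0)=\int\big[a^2\varphi'(bu)^2+2G(bu,\xi)\big]\,d\nu .
$$

By (7), the radial derivative is negative at $b=1$. Substituting $u\mapsto u/b$ shows that $b\int G(bu,\xi)\,d\nu\to\Lambda'(0)/s<0$ as $b\to\infty$. So the radial derivative is positive at some $b_1>1$.

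The minimizers of $\mathcal E(\cdot,0)$ on $[1,b_1]$ therefore form a compact subset of the interior. At each of them $\int G(bu,\xi)\,d\nu=\kappa s^2b^2\ge0$, and hence $\partial_h^2\mathcal E(b,0)>0$. Let $b_*$ be one of them.

Near these minimizers, a small $h>0$ strictly raises $\mathcal E$. Away from them, $\mathcal E(b,0)$ exceeds its minimum by a fixed amount. Thus there are $h_0\in(0,1)$ and $\gamma\in(0,1)$ such that, on $[1,b_1]\times[0,h_0]$,
$$
\mathcal E(b,h)\ge\mathcal E(b_*,0)+5\gamma\qquad\text{if }b\in\{1,b_1\}\text{ or }h=h_0. \tag{8}
$$

**Step 3: some direction has a large radial force.** Let $\delta'>0$ be small; it is fixed in Step 4. Take $\epsilon$ with $I+t\delta'<1-3\epsilon$.

A cap of radius $r_1\le1$ contains at least $(r_1/2r_2)^{n-1}$ points at mutual distance at least $r_2$. To see this, lift a maximal separated subset of the tangent ball of radius $r_1/2$. We can therefore choose an $\alpha^{-1+\epsilon}$-separated set $\mathcal C$, within $\alpha^{-2\epsilon}$ of $\theta_0$, with
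$$
|\mathcal C|=\big\lceil e^{(I+t\delta')M}\big\rceil .
$$

Put $S_\theta=\sum_\mu G(\rho\theta\cdot x^\mu,\xi^\mu)$. The Gaussian density of $\rho\theta\cdot x$ gives
$$
Z:=\mathbb Ee^{tS_\theta}=e^{(\Lambda(t)/s+o(1))M}.
$$
Under the law tilted by $e^{tS_\theta}$, the sum $S_\theta$ has mean $(\bar S+o(1))M$ and variance $O(M)$. By Chebyshev's inequality, the variable
$$
W_\theta=e^{tS_\theta}\,\mathbf 1\{|S_\theta-\bar SM|\le\delta'M/3\}
$$
has mean at least $Z/2$. Also $\mathbb EW_\theta^2\le Ze^{t(\bar S+\delta'/3)M}\le|\mathcal C|Z^2$.

For distinct $\theta,\theta'\in\mathcal C$, the joint density of $(\rho\theta\cdot x,\rho\theta'\cdot x)$ is at most $C\alpha^{1-\epsilon}/\rho^2$. Since $|e^{tG}-1|\le Ce^{-u^2/2}$, it follows that
$$
\mathbb E\,e^{t(S_\theta+S_{\theta'})}\le\exp\Big(2P\,\mathbb E[e^{tG}-1]+CP\alpha^{1-\epsilon}/\rho^2\Big)=Z^2e^{o(M)}.
$$
Apply the second moment inequality to $\sum_\theta W_\theta$. With $S_{\max}=\max_{\mathcal C}S_\theta$, we get
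$$
\mathbb P\big(S_{\max}\ge(\bar S-\delta'/3)M\big)\ge e^{-o(M)}. \tag{9}
$$

We now use Talagrand's inequality in the form of [20, Theorems 1.1 and 1.2]. Let $Y$ be the maximum of finitely many sums of centered functions of independent samples. If each function is bounded by one and each sum has variance at most $V$, then
$$
\mathbb P(|Y-\mathbb EY|\ge x)\le2\exp\Big(-\frac{x^2}{2V+4\mathbb EY+3x}\Big).
$$
All the $S_\theta$ have the same mean, which is $O(M)$, and variance $O(M)$. Moreover $\mathbb ES_{\max}\le\log\sum_\theta\mathbb Ee^{S_\theta}=O(M)$. So $S_{\max}$ is within $\delta'M/3$ of its mean, except with probability $2e^{-cM}$.

For large $\alpha$, comparison with (9) forces $\mathbb ES_{\max}\ge(\bar S-2\delta'/3)M$. Therefore
$$
\mathbb P\big(S_{\max}\ge(\bar S-\delta')M\big)\ge1-2e^{-cM}. \tag{10}
$$

**Step 4: every such direction sees the tilted landscape.** Fix $\theta$ and $(b,d)$, and put $h=|d|$. The quantity
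$$
T=\sum_\mu F_{b,h}^\mu,\qquad\text{with }u^\mu=\rho\theta\cdot x^\mu,\quad hg^\mu=d\cdot x^\mu,
$$
is the change in the data term of $E$ from $\rho\theta$ to $b\rho\theta+d$. The variables $u,g,\xi$ are independent. Write $\bar F=\int\mathbb E_gF_{b,h}\,d\nu$. Uniformly in $(b,h)$ and $|\zeta|\le1$,
$$
\frac1M\log\mathbb E\,e^{tS_\theta+\zeta T}\le\frac PM\,\mathbb E\big[e^{tG+\zeta F}-1\big]\le\frac{\Lambda(t)}s+\zeta\bar F+C\zeta^2+o(1).
$$
Markov's inequality with $\zeta=\pm\gamma/(2C)$, where we may assume $C\ge1$, gives
$$
\mathbb P\big(S_\theta\ge(\bar S-\delta')M,\ |T-\bar FM|\ge\gamma M\big)\le2\exp\Big(M\Big[-I+t\delta'-\frac{\gamma^2}{4C}+o(1)\Big]\Big).
$$
The constant $C$ does not depend on $\delta'$. Fix $\delta'$ so that $2t\delta'<\gamma^2/(8C)$ and $I+t\delta'<1$.

Take a union bound over $\theta\in\mathcal C$ and over an $\eta^3$-net of the pairs $(b,d)$, which has $e^{o(M)}$ points. Except with probability $e^{-cM}$, every $\theta$ with $S_\theta\ge(\bar S-\delta')M$ has $|T-\bar FM|<\gamma M$ at all net points.

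To pass from the net to the cylinder, define the slab
$$
A_\theta=\{\mu:\ |\rho\theta\cdot x^\mu|\le\log\alpha\}.
$$
Its size is binomial with mean $O(M\log\alpha)$. Except with probability $e^{-M}$,
$$
|A_\theta|\le CM\log\alpha\qquad\text{for all }\theta\in\mathcal C. \tag{11}
$$
Compare $(b,d)$ with its net point $(b',d')$. Discard the $O(n)$ patterns that are exceptional for $d$, $d'$ or $d-d'$.

- In $A_\theta$, the two preactivations differ by $O(\eta^2)$. The total error is $O(\eta M)$.
- Outside $A_\theta$, they have the same sign and modulus at least $\frac12\log\alpha$. Their activations differ by at most $\alpha^{-2}$, and the total error is $O(n)$.

The penalty changes by $\frac12\kappa s^2(b^2-1)M+o(M)$ between $\rho\theta$ and $b\rho\theta+d$. Thus the direction supplied by (10) satisfies
$$
\big|E(b\rho\theta+d)-E(\rho\theta)-\mathcal E(b,|d|)M\big|\le2\gamma M
$$
throughout $V_\theta$. The proposition follows from (8). ∎

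### D.2 Assembling the units

*Proof of Theorem 2(a).* For each $l$ with $\tau_l\ne0$, define
$$
\xi_l^\mu=f_\star\Big(a\sum_{k\ne l}\varphi(v_k^\mu)\Big)-a\sum_{k\ne l}\phi_k(v_k^\mu).
$$
Here $\phi_k(v)=\varphi(r_0v)$ if $\tau_k=0$, and $\phi_k(v)=\tau_k\operatorname{sign}v$ otherwise. These variables have the law of $\xi_l(\omega^\tau)$ and are independent of block $l$. Proposition 6 therefore applies to the corresponding function $E_l$. Use a common $\epsilon\le1/5$ for all these units.

For each such $l$, the cap-packing bound gives $e^{c'M}$ centers within $\alpha^{-\epsilon}$ of $\tau_lw_l^\star$, at mutual distance at least $4\alpha^{-2\epsilon}$. Take $c'\in(0,1)$ small enough that, by a union bound, Proposition 6 holds at all the centers with high probability. The resulting cylinders are disjoint, since their angular width is $O(\log\alpha/\alpha)$.

Choose one of these cylinders $V_l=V_{\theta_l}$ for each $l$ with $\tau_l\ne0$, and call $b_*\rho\theta_l$ its center. For $\tau_l=0$, let $V_l$ be the ball of radius $\alpha^{-1/5}$ centered at $w_l^0$. Put $V=\prod_lV_l$.

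We claim that if $w\in V$ and $w_l\in\partial V_l$, then moving $w_l$ to the center of $V_l$ lowers $L$ by at least $c\log\alpha/\alpha$. Call the new point $\tilde w$.

*Case $\tau_l=0$.* By (2) and Lemma 3, the move lowers $R$ by at least $c\alpha^{-2/5}$. This dominates both the error in Lemma 2 and the change $O(\lambda)$ in the penalty.

*Case $\tau_l\ne0$.* We have the exact identity
$$
P\big(L(w)-L(\tilde w)\big)=E_l(w_l)-E_l(\tilde w_l)-a\sum_\mu\big(e_l^\mu(w)-\xi_l^\mu\big)\big(\varphi(w_l\cdot x_l^\mu)-\varphi(\tilde w_l\cdot x_l^\mu)\big). \tag{12}
$$
It suffices to show that the last sum is $o(M)$, uniformly over $V$. Let $\mathcal B_l$ be the set of patterns for which
$$
\min_{k\ne l}|v_k|\le\alpha^{-\epsilon/2}\qquad\text{or}\qquad\Big|\sum_{k\ne l}\varphi(v_k)\Big|\le\alpha^{-\epsilon/2}.
$$
The density of $\varphi(v_k)$ is in $L^{3/2}$. By Hölder's inequality, a pattern lies in $\mathcal B_l$ with probability at most $C\alpha^{-\epsilon/6}$. This event is independent of block $l$.

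For fixed $\theta$, the count $|A_\theta\cap\mathcal B_l|$ is therefore binomial with mean at most $n\alpha^{-\epsilon/7}$. The bound $\mathbb P(\mathrm{Bin}\ge j)\le(e\cdot\text{mean}/j)^j$ shows that it exceeds $21n/\epsilon$ with probability at most $e^{-3M}$. There are at most $e^{2M}$ candidate directions. With high probability, all of them satisfy (11) and $|A_\theta\cap\mathcal B_l|=O(n)$.

Discard the patterns in $A_{\theta_l}\cap\mathcal B_l$. Also discard those that are exceptional for one of the following vectors:

- the transverse part of $w_l$, and $\theta_l-\tau_lw_l^\star$;
- $w_k-w_k^0$, for $\tau_k=0$;
- $w_k/|w_k|-\tau_kw_k^\star$, for $\tau_k\ne0$ and $k\ne l$.

This removes $O(n)$ bounded terms from the sum in (12). Outside $A_{\theta_l}$, the remaining terms are $O(\alpha^{-2})$, as in Step 4.

Consider a remaining pattern in $A_{\theta_l}$. It has $|v_l|\le C\alpha^{-\epsilon}\sqrt{\log\alpha}$. Setting $v_l$ to zero thus changes the label by $O(\alpha^{-\epsilon/2})$ in regression, and leaves it unchanged in classification.

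For $\tau_k=0$, the output of unit $k$ is within $O(\alpha^{-\epsilon/2})$ of $\phi_k(v_k)$. For $\tau_k\ne0$ and $k\ne l$, the preactivation has the sign of $\tau_kv_k$ and modulus at least $\frac12|w_k|\alpha^{-\epsilon/2}\ge\sqrt\alpha$, so the same bound holds. Hence $|e_l^\mu(w)-\xi_l^\mu|\le C\alpha^{-\epsilon/2}$.

By (11), the sum in (12) is $O(n)+O(\alpha^{-\epsilon/2}M\log\alpha)=o(M)$. Since $M/P=\log\alpha/(K\alpha)$, the claim follows.

The claim gives $\min_{\partial V}L\ge\min_VL+c\log\alpha/\alpha$. A minimizer over $V$ is therefore an interior point, and so a local minimizer of $L$. It is $\delta$-close to $\tau$ for large $\alpha$. There are at least $e^{c'M}=e^{(c'/K)N\log\alpha}$ disjoint choices of $V$. ∎

## E. Large width limit

In this appendix, constants do not depend on $K$.

**Lemma 7.** *As $K\to\infty$, uniformly in $l$ and $\omega\in\Omega$,*
$$
\kappa_*\big(\xi_l(\omega)\big)-c_0\big(2R(\omega)\big)^3\to0 .
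$$

*Proof.* Since $0\le R\le2$, it suffices to consider sequences along which $2R(\omega)\to\sigma^2$.

Setting $g_l=0$ changes $y-\hat y$ by at most $3a$, unless a classification label flips. A flip requires $|\sum_{k\ne l}\varphi(v_k)|\le1$, whose probability tends to zero by the central limit theorem. Hence $\mathbb E\xi^2\to\sigma^2$ for $\xi=\xi_l(\omega)$.

By Hoeffding's inequality, $\xi$ is sub-Gaussian uniformly in $K$. By symmetry,
$$
\mathbb Ee^{tG}=e^{-tu\varphi\varphi'/K}\,\mathbb E\cosh\big(t\xi u\varphi'/\sqrt K\big).
$$
For bounded $t$, this gives
$$
K\big(\mathbb Ee^{tG}-1\big)=-tu\varphi\varphi'+\tfrac12t^2\,\mathbb E\xi^2\,u^2\varphi'^2+O\big(e^{-u^2/2}/K\big).
$$
Since $\int u\varphi\varphi'\,du=\sqrt{2/\pi}$ and $\int u^2\varphi'^2\,du=1/\sqrt{2\pi}$, we obtain
$$
\Lambda(t)\to-\frac t\pi+\frac{\sigma^2t^2}{4\pi}.
$$

Put $J_K(s)=\inf_t(s+\Lambda(t))/t$. The same infimum for the limiting $\Lambda$ is
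$$
J(s)=\sigma\sqrt{s/\pi}-1/\pi .
$$
Pointwise convergence gives $\limsup J_K(s)\le J(s)$. If $\sigma>0$, then $J_K(s)\to J(s)$. Indeed, $(s+\Lambda(t))/t$ is convex in $1/t$, and its limit has a unique interior minimizer.

The functions $J_K$ are nondecreasing, so the upper bound is uniform on compact intervals. They are eventually negative on a fixed interval $(0,s']$, and they are bounded by $s+C$. Together with $\kappa_*\ge0$, which covers $\sigma=0$, this yields $\kappa_*(\xi)\to\sup_ss^{-3}J(s)$. With $x=(\pi s)^{-1/2}$,
$$
\sup_{s>0}s^{-3}J(s)=\pi^2\sup_{x>0}\,(\sigma x^5-x^6)=\frac{5^5\pi^2}{6^6}\,\sigma^6.\qquad∎
$$

*Proof of Theorem 4.* By (2) and Lemma 3,
$$
R_\pm=\tfrac12\mathbb Ey^2+\tfrac12\mp D_\infty,\qquad R_-=\max_\Omega R .
$$

Suppose a critical point has a fraction $f$ of saturated units. Theorem 3 gives $\bar z=(1-f)z_0+o(1)$. Equations (2) and (3), with Lemma 3, give
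$$
(1-f)R_0+fR_+-o(1)\le R\le(1-f)R_0+fR_-+o(1).
$$
These relations place $(\bar z,R)$ within $o(1)$ of $\Delta_K$.

If $\kappa>0$ and $K$ is large, Lemma 7 gives $\kappa_*(\xi_l(\omega))<\kappa$ on the compact set $\{R(\omega)\le R_\kappa-\delta\}$, for every $l$. Proposition 5 and Theorem 1(b) then prove the second claim of (a). For $\kappa=0$ that claim is trivial.

For (b), let $\tau$ have fractions $f_\pm$ of entries equal to $\pm1$. The minimizers constructed in D.2 have
$$
(\bar z,R)=(1-f_+-f_-)\,(z_0,R_0)+f_+\,(0,R_+)+f_-\,(0,R_-)+o(1).
$$
The diameter of $\Delta_K$ is bounded uniformly in $K$, so these points form an $O(1/K)$-net of it.

Given a point of $\Delta_K$ with height at least $R_\kappa+\delta$, choose a type whose net point lies within $\delta/2$ of it. Then $R(\omega^\tau)\ge R_\kappa+\delta/2$, and Lemma 7 gives $\kappa_\tau>\kappa$ for large $K$. Apply Theorem 2(a) to all of these finitely many types. The resulting minimizers are non-global by Theorem 1(b).

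Finally, the maximum $R_-$ is attained at type $(-1,\dots,-1)$. Lemma 7 therefore gives $\kappa_K^\pm-c_0(2R_-)^3\to0$.

It remains to evaluate $R_-$. In regression, $\mathbb Ey^2=\Phi(1)$ and
$$
D_\infty=\mathbb E|\varphi(g)|=\tfrac2\pi\arcsin\sqrt{2/3}.
$$
In classification, $\mathbb Ey^2=1$ and $D_\infty=\mathbb E\big[y\,a\sum_l\operatorname{sign}v_l\big]$. The pair $\big(a\sum_l\varphi(v_l),\,a\sum_l\operatorname{sign}v_l\big)$ has bounded second moments and converges in law to a Gaussian pair with correlation $q=\mathbb E|\varphi(g)|/\sqrt{\Phi(1)}$. Hence $D_\infty\to\sqrt{2/\pi}\,q$. The same Gaussian limit gives the misclassification rate stated in Section 5. ∎
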